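# The Noise Gain of Cells in Multidimensional Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gated cell of a multidimensional recurrent neural network can keep one input throughout a box of side $n$, with a gradient that neither vanishes nor explodes. We determine how much noise such a memory must collect when the gates are chosen optimally and the input may be read anywhere in a cone around the diagonal. The amplification of the noise variance has order $n$ in one dimension and order $(\log n)^3$ in two dimensions. From dimension three on it is bounded, provided the cone is narrow enough. Diffusive gating gives $\sqrt n$ in two dimensions and $\log n$ in three. Our upper bounds come from explicit hierarchical gate patterns for the Stable and Leaky cells. The matching lower bound holds for every scalar cell with nonnegative gates, including the multidimensional LSTM.

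## 1 Introduction

Leifert et al. (2016) asked what makes a multidimensional (MD) recurrent cell a stable memory. They require that a stored input keeps its influence throughout a box of dates and that no single disturbance gains influence. Their cells achieve both by taking a convex combination of the previous states.

A memory is disturbed at every date, however, and disturbances accumulate. In one dimension this cannot be avoided: gates that keep the input also keep all later noise. In higher dimensions the input reaches a date along many paths, and averaging over them removes noise. The difficulty is that one pattern of gates has to serve all dates at which the input might be read.

We find the best such pattern, up to a constant factor. On an $n\times n$ image the noise variance must be amplified by order $(\log n)^3$, and this can be attained. In three dimensions a single cell can keep a real number forever, with gradient exactly one and bounded mean square error.

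Section 2 reviews earlier work. Section 3 defines the noise gain and states the main theorem. In Section 4 we construct the two-dimensional gates, and in Section 5 we show that they cannot be improved. Section 6 treats higher dimensions. The proofs are in Appendix A, and Appendix B develops the inequalities used for the lower bound.

## 2 Previous Work

### 2.1 Multidimensional Cells

Let $\mathbb N=\{0,1,\dots\}$. A *date* is a point $p\in\mathbb N^D$, its *layer* is $|p|=\sum_d p_d$, and $p_d^-=p-e_d$. The MD LSTM cell of Graves et al. (2007) and the Stable, Leaky and LeakyLP cells of Leifert et al. (2016) all update their internal state by

$$
s^p=y_\iota^p\,y_{in}^p+\sum_{d=1}^D f_d^p\,s^{p_d^-}. \tag{1}
$$

Here $y_{in}^p$ is the cell input and $y_\iota^p$ is the input gate. In the MD LSTM, $f_d^p$ is the $d$-th forget gate. In the other three cells, $f_d^p=y_\phi^p\,y_{\lambda,d}^p/\sum_{d'}y_{\lambda,d'}^p$, with one forget gate $\phi$ and $D$ lambda gates.

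Leifert et al. study the *truncated gradient*, in which gates and cell inputs are treated as constants. For their cells they prove that it need not vanish (NVG) and cannot explode (NEG). Related normalisations stabilise spatial propagation networks (Liu et al., 2017) and pLSTM (Pöppel et al., 2025). These stability results do not determine how much independent noise accumulates.

### 2.2 Averaging under Noise

For translation invariant averaging the role of the dimension is classical. It appears in Hammersley's harness process (see Seppäläinen and Zhai, 2017) and in noisy consensus (Bamieh et al., 2012). Bounded variance needs three space dimensions, which corresponds to $D=4$. For formations of vehicles on a line, Lin et al. (2012) found that position dependent gains improve the scaling to a smaller power of the size.

The closest model to ours is that of Jiradilok and Mossel (2024), in which every vertex averages noisy copies of its predecessors with equal weights. If the signal is written at the origin of $\mathbb N^D$, it is lost in every dimension. If it is written on a whole hyperplane of $\mathbb Z^D$, it can be recovered from a single vertex exactly when $D\ge4$. Their other results on recovery from a single vertex use weights for which the states grow exponentially.

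### 2.3 Unpredictable Paths

Benjamini, Pemantle and Peres (1998) used a hierarchical construction to obtain random oriented paths in $\mathbb Z^3$ that intersect rarely. Häggström and Mossel (1998) and Hoffman (1998) determined how unpredictable a nearest neighbour path can be.

Those paths carry memory of their past. The paths generated by a cell have no memory, since two paths at the same date use the same gates. We take from this literature the use of many scales and the idea of combining independent planar paths in three dimensions.

## 3 Gate Fields and Their Noise Gain

**Definition 1 (Gate field).** A *gate field* is a family of numbers $f_d^p\ge0$ with $f_d^p=0$ whenever $p_d=0$. It is *convex* if $\sum_d f_d^p=1$ for all $p\ne0$. We write $G(p,q)$ for the truncated gradient $\partial s^p/\partial s^q$ of (1). Thus $G(q,q)=1$, $G(p,q)=0$ unless $q\le p$, and $G(p,q)=\sum_d f_d^p\,G(p_d^-,q)$ for $p\neq q$.

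**Definition 2 (Holding an input).** A gate field *holds* on the box $B_n=\{0,\dots,n\}^D$ if $\frac12\le G(p,0)\le2$ for all $p\in B_n$.

Gates that satisfy the NVG condition on $B_n$ with tolerance $\delta\le\frac12$ hold on $B_n$.

**Definition 3 (Noise gain).** The *noise gain* at $p$ is

$$
V(p)=\sum_{q\le p}G(p,q)^2 .
$$

For $\eta>0$ let $\mathcal C_\eta=\{p:\max_d p_d\le(1+\eta)\min_d p_d\}$. The *optimal noise gain* is

$$
V_D^*(n,\eta)=\inf\ \max_{p\in B_n\cap\,\mathcal C_\eta}V(p),
$$

where the infimum is over all gate fields that hold on $B_n$.

If independent noise of variance $\sigma^2$ is added in (1) at every date, it contributes $\sigma^2V(p)$ to the variance of $s^p$. This is exact when the gates and cell inputs do not depend on the states. Some restriction like the cone is necessary. A date on an axis is reached by only one path, so $V(p)\ge(|p|+1)/16$ there for every field that holds.

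A convex field defines a *walk*, which moves from $p$ to $p_d^-$ with probability $f_d^p$. Then $G(p,q)$ is the probability that the walk from $p$ visits $q$. In particular $G(p,0)=1$ and $0\le G\le1$. Moreover, $V(p)$ is the expected number of collisions of two independent walks from $p$.

The natural diffusive choice is the *urn field* $f_d^p=p_d/|p|$, whose walk is a uniformly random monotone path to the origin. By the local limit theorem, its gain in a cone has order $\sqrt n$ for $D=2$ and $\log n$ for $D=3$.

**Theorem 4 (Optimal noise gain).** *For $n\ge2$, up to positive factors depending only on $D$ and $\eta$,*

$$
V_D^*(n,\eta)\asymp
\begin{cases}
n & \text{for } D=1,\\
(\log n)^3 & \text{for } D=2 \text{ and every } \eta>0,\\
1 & \text{for } D\ge3 \text{ and } \eta\le \frac1{10D}.
\end{cases}
$$

*All upper bounds are attained by convex fields.*

*Proof.* For $D=1$, use the bound on an axis and the field $f\equiv1$. The case $D=2$ follows from Theorems 8 and 11. The case $D\ge3$ follows from Theorem 12 and $V\ge1$. ∎

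On a finite box, every convex field is a limit of fields produced by logistic gate activations in each of the four cell types of Section 2.1. So the theorem applies to each type separately.

## 4 Spreading the Gradient in Two Dimensions

A planar walk can be viewed as a walk on a line whose transition probabilities change with time. We first design these transitions and then convert them to gates.

A *step* is a Markov kernel on the sites $\mathbb N$. In a *left step* every walk stays or moves one site to the left. A *right step* is defined in the same way. A *program* is a finite sequence of such steps, and its *duration* is their number. Its *cost* for an initial measure is $\sum_s\|\mu_s\|^2$, where $\mu_s$ is the measure just before step $s$ and $\|\mu\|^2=\sum_x\mu(x)^2$.

A block of sites can be mixed by contracting it to one site and expanding it again. A walk that starts in the middle of this operation must also spread, so we interrupt the operation by smaller copies of itself.

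Fix $\varepsilon\in(0,\frac1{32}]$ and a nondecreasing function $\kappa:\mathbb N\to\mathbb N$ with

$$
\sum_{m\ge0}(m+1)4^{-\kappa(m)}\le\varepsilon,
\qquad
\sup_{m\ge 0}\,(m+1)2^{-\kappa(m)}\le\varepsilon . \tag{2}
$$

For an integer $y\ge1$, let $w(y)$ be the power of two with $w(y)\le y<2w(y)$, and let $r(y)=2w(y)-y$. Let $\nu(y)$ be the exponent of the largest power of two dividing $y$. Put

$$
i(y)=\begin{cases}\nu(y)-\kappa(\nu(y))&\text{if $y$ is a power of two,}\\ \nu(y)-2\kappa(\nu(y))&\text{otherwise.}\end{cases}
$$

**Definition 5 (Mixer).** For $j\le0$ the program $\mathrm{Mix}_j$ is empty. For $j\ge1$ let $M=2^j$. The *basic steps* of $\mathrm{Mix}_j$ act in the same way on every aligned block of $2M$ sites. On the block $[0,2M)$ they are as follows, for $1\le y<M$.

- *Down from $y+1$ to $y$.* The sites $r(y),\dots,2y$ move left, and site $2y+1$ moves left with probability $\frac12$.
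- *Up from $y$ to $y+1$.* The sites $r(y),\dots,2y$ move right, and site $r(y)-1$ moves right with probability $\frac12$.

All other sites stay. A *sweep* goes down from $y=M$ to $y=1$ and back up to $y=M$. After each basic step it inserts $\mathrm{Mix}_{i(y)}$, where $y$ is the value just reached. The program $\mathrm{Mix}_j$ is a sweep followed by a second sweep whose basic steps are reflected within each block.

We call $[0,y)$ the *core*. A sweep contracts the core from half of the block to one site and expands it again.

**Theorem 6 (Properties of the mixer).** *Let $j\ge1$.*

1. *During $\mathrm{Mix}_j$ no walk leaves its aligned block of $2^{j+1}$ sites. The net effect is to spread the mass of each aligned block of $2^j$ sites uniformly over that block.*
2. *The duration of $\mathrm{Mix}_j$ is at most $8\cdot2^j$. Its cost for an initial measure $\mu$ is at most $28\,j\,2^j\|\mu\|^2$.*

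*Proof.* See Appendix A.1.

The next bound holds wherever and whenever the walk starts.

**Theorem 7 (Cost of a window).** *There is an absolute constant $C$ with the following property. For all $j$ and $k\geq 0$, any sequence of at most $2^k$ consecutive steps of $\mathrm{Mix}_j$ costs at most $C(k+1)4^{\kappa(k+1)}$ for every initial probability measure.*

*Proof.* See Appendix A.2.

The exponent three can be read off informally. There are $\log n$ sizes of mixers, and each is a factor $\log n$ more expensive per step than plain transport. Each size may therefore take only a fraction $(\log n)^{-2}$ of the time. A walk then pays $(\log n)^2$ for each of the $\log n$ doublings of its width.

The descending part of a sweep carries the core to site $0$. We use it to lead all walks to the date at which the input was written.

**Theorem 8 (Planar gate field).** *For every $\eta>0$ and $b\in\mathbb N$ there is a convex field on $\mathbb N^2$ with the following property. For every $p\in\mathcal C_\eta$, every $k\in\mathbb N$ and every set $\mathcal L$ of at most $2^k$ consecutive layers,*

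$$
\sum_{|q|\in\mathcal L}G(p,q)^2\le C_\eta\,(k+1)\max\Big\{b+1,\ \frac{(k+1)^2}{b+1}\Big\}^2 .
$$

*In particular, the choice $b=k=\lceil\log_2(2n+1)\rceil$ gives $V_2^*(n,\eta)=O((\log n)^3)$.*

*Proof.* See Appendix A.3.

## 5 Bounding the Noise Gain from Below

Consider a walk on the triangle $\{(t,x):0\le x\le t\le H\}$. From site $x$ at time $t$ it goes to $x$ or $x+1$, with probabilities depending arbitrarily on $(t,x)$. Suppose that from every point of the triangle, two independent walks have at most $U$ expected collisions up to time $H$. We count the starting point, so $U\ge1$.

**Definition 9 (Resistivity).** Let $\ell\le H$ be a power of two. The *resistivity* $a(\ell)$ is the infimum of

$$
\sum_{s=t}^{t+\ell-1}\|\mu_s\|^2
$$

over all $t\le H-\ell$ and all probability measures $\mu_t$ supported on at most $\ell$ consecutive sites. Here $\mu_s$ is the law of the walk at time $s$. The same infimum over point masses is denoted by $v(\ell)$.

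Clearly $a(1)=1$ and $a(\ell)\le v(\ell)\le U$.

If $U$ is small, walks must spread quickly on every scale. This forces walks from different sites to change their order. In the plane they can do so only by meeting, and each meeting causes further collisions. The resistivity must therefore grow, and it does so quadratically.

**Theorem 10 (Growth of the resistivity).** *Let $\ell$ be a power of two and $\Delta$ an integer with $2^\Delta\ge72U$. If $L=2\cdot8^\Delta\ell\le H$, then*

$$
a(L)\ge2^{-21}\,\frac{\Delta^3\,a(\ell)^2}{U}.
$$

*Proof.* See Appendix A.4.

This recursion exceeds $U$ within $O(U^{1/3})$ dyadic scales, which limits the size of the triangle.

**Theorem 11 (Lower bound).** *For every $\eta>0$ there is $c_\eta>0$ such that $V_2^*(n,\eta)\ge c_\eta(\log n)^3$ for all $n\ge2$.*

*Proof.* See Appendix A.5.

## 6 Adding a Third Dimension

For $b=0$, the field of Theorem 8 produces $O((k+1)^5)$ collisions in any $2^k$ consecutive layers. An independent diffusive coordinate multiplies this by $2^{-k/2}$, and the resulting series converges.

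**Theorem 12 (Bounded noise gain).** *For every $D\ge3$ there is a convex field on all of $\mathbb N^D$ whose noise gain is bounded on $\mathcal C_{1/(10D)}$.*

*Proof.* See Appendix A.6.

We can now allow vertex dependent convex weights in the broadcast model of Jiradilok and Mossel. Let $X^0$ and all $W_d^p$ be independent standard Gaussian variables, and let

$$
X^p=\sum_d f_d^p\,\big(X^{p_d^-}+W_d^p\big)\qquad(p\neq0).
$$

**Corollary 13 (Gaussian broadcast).** *For $D\ge3$ there is a convex field for which $\operatorname{corr}(X^p,X^0)$ is bounded away from zero on $\mathcal C_{1/(10D)}$. For $D=2$, the largest correlation that a convex field can guarantee throughout $B_n\cap\mathcal C_\eta$ has order $(\log n)^{-3/2}$.*

*Proof.* The difference $X^p-X^0$ is independent of $X^0$ and has variance $\sum_{q\ne0}G(p,q)^2\sum_d(f_d^q)^2$. This lies between $(V(p)-1)/D$ and $V(p)-1$. Now apply Theorems 4 and 12. ∎

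## 7 Conclusion

The convex combination that prevents exploding gradients can also remove noise. In two dimensions the best gates leave an amplification of order $(\log n)^3$. Three is the first dimension in which a cell can keep its input indefinitely with bounded error.

As in the definition of NVG, we have chosen the gate activations freely. We do not claim that training finds them. The lower bound uses a scalar state and nonnegative gates, so it does not cover signed gates or several coupled channels. For $D\ge3$ we have treated only a fixed cone around the diagonal.

## Appendix A. Proofs

Throughout, $C$ denotes an absolute constant that may change from line to line.

### A.1 Proof of Theorem 6

We use the following terms.

- A *call* is one execution of a mixer, either at the top level or as an insertion. Its *instants* are the moments before and after its own basic steps and insertions.
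- The insertion made on reaching $y$ has *valuation* $\nu(y)$.
- For a power of two $w$, a *stage of length $w$* is the part of a sweep that leads from $2w$ to $w$ or from $w$ to $2w$. It includes the *closing* insertion at its end. So $\mathrm{Mix}_j$ consists of four stages of each length $1,2,\dots,2^{j-1}$.
- A *segment of order $l$* is a part of a stage that leads from one multiple of $2^l$ to an adjacent one. It consists of $2^l$ basic steps and the insertions strictly between them. For each $\nu<l$ it contains $2^{l-1-\nu}$ insertions of valuation $\nu$, none of them closing.

By (2), $i(y)<\nu(y)\le j$. We may therefore use induction on $j$.

**Invariant profiles.** With $w=w(y)$ and $r=r(y)$, define a measure on $[0,2M)$ by

$$
\rho_y=\begin{cases}M/w&\text{on }[0,r),\\ M/(2w)&\text{on }[r,y),\\ 1&\text{on }[y,2y),\\ 1/2&\text{on }[2y,2M).\end{cases}
$$

Extend it periodically. Then $\rho_M\equiv1$. With the same $w$ and $r$, the profile $\rho_{y+1}$ equals $M/w$ on $[0,r-1)$ and $M/(2w)$ on $[r-1,y+1)$.

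The down step merges the sites $r-1$ and $r$, splits the site $2y+1$, and shifts the sites in between. So it maps $\rho_{y+1}$ to $\rho_y$. Likewise the up step maps $\rho_y$ to $\rho_{y+1}$. Both steps map the core into the new core and its complement into the new complement.

The numbers $r,y,2y,2M$ are multiples of $2^{\nu(y)}$, and $i(y)+1\le\nu(y)$. By induction, the insertion at $y$ preserves $\rho_y$ and never moves a walk into or out of the core.

A sweep therefore preserves the uniform measure and each half of the block. All walks from $[0,M)$ are at site $0$ when $y=1$, so they have the same final law. This law must be uniform on $[0,M)$. The reflected sweep does the same for the right half and leaves a uniform measure on the left half unchanged. This proves part 1.

**Norms.** Suppose a Markov kernel maps a positive measure $\rho$ to $\rho'$ and maps $\mu$ to $\mu'$. The Cauchy–Schwarz inequality gives $\sum\mu'^2/\rho'\le\sum\mu^2/\rho$. Applying this to the profiles yields three bounds.

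- **(N1)** Between two instants of one stage, $\|\mu\|^2$ grows by at most a factor $2$. To see this, treat the core and its complement separately. On each, the profiles of the stage vary by at most a factor $2$.
- **(N2)** From any instant to the end of the call, it grows by at most a factor $2$, because $\rho_y\ge\frac12$.
- **(N3)** From the start of the call to the start of a stage of length $w$, it grows by at most a factor $M/w$.

**Costs.** Let $h$ be the value of $\|\mu\|^2$ at the start of the part considered.

- **(C1)** An insertion of valuation $\nu$ costs at most $28\nu2^{\nu-\kappa(\nu)}h\le2^\nu h$, by induction and (2).
- **(C2)** By (N1), induction and (2), a segment of order $l$ costs at most
$$
2h\Big(2^l+\sum_{\nu<l}2^{l-1-\nu}\cdot28\nu\,2^{\nu-2\kappa(\nu)}\Big)\le3\cdot2^lh .
$$
- **(C3)** A stage of length $w$ costs at most $3wh+2w\cdot2h=7wh$, since its closing insertion has $2^\nu\le2w$.

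By (N3) and (C3), each of the $4j$ stages costs at most $7M\|\mu\|^2$, where $\mu$ is the initial measure. This gives the bound on the cost.

The same count shows that a stage of length $w$ has duration at most $w(1+4\varepsilon)+16\varepsilon w\le2w$. The lengths of all stages sum to less than $4M$, which gives the bound on the duration. ∎

### A.2 Proof of Theorem 7

Put $K=4^{\kappa(k+1)}$. The cost is convex in the initial measure, so we may start from a point mass. By Theorem 6, after a complete $\mathrm{Mix}_i$ every probability measure satisfies

$$
\|\mu\|^2\le2^{-i}. \tag{3}
$$

This also holds trivially for $i\le0$.

For a piece of the program, let $h$ and $h'$ be the values of $\|\mu\|^2$ before and after it. Call the piece *balanced* if $h'\le2h$ and its cost is at most $CK\log_2(4h/h')$. We show that three kinds of pieces are balanced.

**Segments of order $l\le k$.** For $1\le m\le l$, the initial subsegment of order $m$ contains an insertion of valuation $m-1$. By (3) and (N1), at its end and at all later instants of the stage,

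$$
\|\mu\|^2\le h_m:=\min\{2h,\ 4K2^{-m}\}.
$$

This is also true for $m=0$.

The initial subsegment of order $m+1$ consists of that of order $m$, an insertion of valuation $m$, and another segment of order $m$. By (C1) and (C2), the whole segment costs at most

$$
1+\sum_{m<l}4\cdot2^mh_m\le17K\big(1+\log_2^+(2^lh/K)\big). \tag{4}
$$

Since $h'\le h_l$, we have $2^lh/K\le4h/h'$ and $4h/h'\ge2$. So the segment is balanced.

**Runs.** A *run* is a sequence of consecutive complete stages of one call, each of length at most $2^k$, that directly follows a completely executed closing insertion. It has at most $4(k+1)$ stages.

Each of these stages starts at some $y=2^\nu$ with $\nu\le k+1$ and has length at most $2^\nu$. By (3), it starts with $\|\mu\|^2\le2^{\kappa(\nu)-\nu}$. By (C3) and (2), the run costs at most

$$
28(k+1)\,2^{\kappa(k+1)}\le K .
$$

A run that reaches the end of its call is balanced by (N2).

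**Complete mixers $\mathrm{Mix}_i$ with $i\le k+1$.** Empty mixers are balanced. For $i\ge1$, the mixer consists of a segment of order $i-1$, a closing insertion of valuation $i-1$, and a run. The insertion costs at most $2^{i-1}h_{i-1}\le4K$. Theorem 6 gives $h'\le\min\{h,2^{-i}\}$. Together with (4), this shows that the mixer is balanced.

**Decomposing the window.** The first step of the window lies in a nested sequence of calls. From this step on, the program is the concatenation of the remaining parts of these calls, the innermost first. We call these parts *tails*. A nonempty tail begins with a basic step of its own call.

In each nonempty tail, consider the remainder of the stage that contains this first step. Cut it into segments, each followed by a complete insertion, always taking the longest possible segment. The orders of these segments increase strictly. The rest of the tail consists of complete stages.

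The orders also increase from one tail to the next. Indeed, segments of $\mathrm{Mix}_i$ have order at most $i-1$. If $\mathrm{Mix}_i$ was inserted at $y$, then the next segment of the enclosing call has order at least $\nu(y)-1\ge i$.

Follow this decomposition until one of the following objects is reached:

- a segment of order greater than $k$;
- an insertion $\mathrm{Mix}_i$ with $i>k+1$;
- a complete stage of length greater than $2^k$.

Each such object begins with a segment of order $k$, and the window ends no later than that segment. If there is no such object, stop at the end of the program.

Since the orders increase strictly, we pass at most $k+1$ segments, $k+1$ insertions and $k+1$ runs before stopping. So the window is covered by at most $3(k+1)$ consecutive balanced pieces, possibly followed by one unfinished run and one segment of order $k$. The last two cost at most $K+17K(k+1)$.

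Each balanced piece has duration at most $16\cdot2^k$. Their total duration is therefore some $T\le48(k+1)2^k$. After $T$ steps the walk occupies at most $2T+1$ sites, so $\|\mu\|^2\ge1/(2T+1)$. The logarithms telescope, and the balanced pieces together cost at most

$$
CK\big(6(k+1)+\log_2(2T+1)\big)\le CK(k+1). \qquad∎
$$

### A.3 Proof of Theorem 8

Choose $\varepsilon\le\frac1{32}$ so small that $(1+24\varepsilon)\frac{\eta}{2+\eta}<1$. Put

$$
\kappa(m)=\kappa_0+\Big\lceil\log_2\max\Big\{b+1,\frac{(m+1)^2}{b+1}\Big\}\Big\rceil .
$$

The sum in (2) is at most $2\cdot4^{-\kappa_0}$, and the supremum is at most $2^{-\kappa_0}$. So (2) holds for an integer $\kappa_0$ depending only on $\eta$.

**The funnel.** Take the first descent of $\mathrm{Mix}_j$, from $y=M$ to $y=1$, and restrict it to the core $[0,y)$ of the first block. The steps made at a given $y$ do not depend on $j$. Hence these descents are final parts of a single sequence of steps that is infinite into the past.

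Let $y(\tau)$ be the width of the core when $\tau$ steps remain. A walk in the core stays in it and ends at site $0$. Among the integers up to $y$, at most $y2^{-\nu}$ have valuation $\nu$. With $y=y(\tau)$, Theorem 6 therefore gives

$$
y-1\le\tau\le y+\sum_\nu y2^{-\nu}\cdot8\cdot2^{\nu-2\kappa(\nu)}+\sum_{2^\nu\le y}8\cdot2^{\nu-\kappa(\nu)}\le(1+24\varepsilon)\,y. \tag{5}
$$

**The gates.** Identify the core site $x$, when $\tau$ steps remain, with the date $(\tau+x,\tau-x)$. One step of the program becomes two steps on the grid.

- For a right step, first subtract $e_2$. Then subtract $e_2$ if the walk moves and $e_1$ if it stays.
- For a left step, first subtract $e_1$ if the walk moves and $e_2$ if it stays. Then subtract $e_1$.

The intermediate date is in bijection with the site before a right step, or with the site after a left step. So these rules define gates consistently. All dates involved lie in $\mathbb N^2$ and satisfy $p_1\ge p_2$.

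Use the mirrored gates at the mirrored dates with $p_1<p_2$, and use the urn field at all remaining dates. Fold the walk by $p\mapsto(\max p,\min p)$. If it starts at a core date or its mirror image, the folded walk follows the program. Folding can only increase the number of collisions.

**The bound.** A date $p\in\mathcal C_\eta$ satisfies $|p_1-p_2|\le\frac\eta{2+\eta}|p|$. Suppose $|p|$ exceeds a constant depending only on $\eta$. By (5), if $|p|$ is even then the folded date lies in the core. If $|p|$ is odd, the same holds for both predecessors.

Apart from the starting layer, the collision probability of the folded walk on an odd layer equals that on an adjacent even layer. So the sum over $\mathcal L$ is at most three times the cost of a window of at most $2^k$ steps, plus a constant. Theorem 7 gives the claim. For the remaining dates, $V(p)\le|p|+1\le C_\eta$. ∎

### A.4 Proof of Theorem 10

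**Comparing scales.** The cost is homogeneous of degree two and superadditive on nonnegative measures. So if $\mu$ is cut into blocks $\beta$ of $\ell$ consecutive sites, then

$$
\text{the cost of the next $\ell$ steps is at least }a(\ell)\sum_\beta\mu(\beta)^2. \tag{6}
$$

For a probability measure on $m$ blocks, this is at least $a(\ell)/m$.

Let $R=2^\Delta\ell$. A walk started on $R$ consecutive sites stays within $2R$ consecutive sites for $R$ steps. Applying (6) in $R/\ell$ successive time intervals gives $a(R)\ge a(\ell)/2$. The same argument with $1$ in place of $\ell$ gives $a(R)\ge\frac12$.

A walk started at one site occupies at most $i+1$ blocks after $i\ell$ steps. So $v(R)\ge a(\ell)\sum_{i=1}^{2^\Delta}\frac1i\ge\Delta a(\ell)/2$. Hence

$$
a(R)\,v(R)\ge\Delta\,a(\ell)^2/4. \tag{7}
$$

Let $N=2\cdot4^\Delta$, so that $L=NR$. Fix any starting time and measure admissible in the definition of $a(L)$, and renumber this time as $0$. Let $X$ be the resulting walk, and let $\alpha=\sum_{s<L}\|\mu_s\|^2$ be its cost. Let $Z$ be its quantile process, defined in Appendix B.

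**Displacement causes collisions.** Take two independent copies of $X$, and let $0\le r\le N-2$. Suppose they meet at some time in $[rR,(r+1)R]$. By the Markov property at the first such time, they have at least $v(R)$ expected collisions in $[rR,(r+2)R)$. Summing over $r$ and using Lemma 14, we obtain

$$
\sum_{r=0}^{N-2}\mathbb E\,|Z_{(r+1)R}-Z_{rR}|\le\frac{2\alpha}{v(R)}. \tag{8}
$$

**Displacement occurs on many scales.** Put

$$
\theta=\frac{\Delta\,a(R)}{36U},\qquad M_j=\frac{\theta\,2^j}{N}\quad(\Delta\le j<2\Delta).
$$

Since $a(R)\ge\frac12$ and $2^\Delta\ge72U$, we have $\theta2^j\ge1$. For integers $0\le i<N/2$ and $2^j\le u<2^{j+1}$, let

$$
\pi_{i,u}=\mathbb P\big(|Z_{(i+u)R}-Z_{iR}|\le2M_j\big).
$$

Note that $i+u\le N-2$. Cover all sites that $X$ can reach up to time $L$ by $2N$ disjoint blocks $\beta$ of $R$ consecutive sites. Define

$$
q_{i,u}(z,\beta)=\mathbb P(X_{(i+u)R}\in\beta\mid Z_{iR}=z),\qquad
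S_{i,u}=\int_0^1\sum_\beta q_{i,u}(z,\beta)^2\,dz .
$$

Given $Z_{iR}=z$, the process $(X_s)_{s>iR}$ is a walk from one fixed site, so its cost is at most $U$. Applying (6) at scale $R$ gives

$$
\sum_uS_{i,u}\le U/a(R).
$$

Let $J_\beta$ be the set of points of $[0,1]$ within distance $2M_j$ of the interval $\bigcup_{x\in\beta}I_{(i+u)R}(x)$. Then $\sum_\beta|J_\beta|\le1+8NM_j\le9\theta2^j$. By the Cauchy–Schwarz inequality,

$$
\pi_{i,u}^2\le\Big(\sum_\beta\int_{J_\beta}q_{i,u}(z,\beta)\,dz\Big)^2\le9\theta\,2^jS_{i,u}.
$$

Therefore $\sum_j2^{-j}\sum_u\pi_{i,u}^2\le9\theta U/a(R)=\Delta/4$, where the inner sum is over $2^j\le u<2^{j+1}$. The weights $2^{-j}$ in this double sum add up to $\Delta$. Another use of Cauchy–Schwarz gives, for every $i$,

$$
\sum_j2^{-j}\sum_u(1-\pi_{i,u})\ge\Delta/2. \tag{9}
$$

**Combining the estimates.** Write $Q_r=Q_{rR,(r+1)R}$ for the quantities of Lemma 16. Parts (a) and (b) of that lemma give

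$$
1-\pi_{i,u}\le\frac8{M_j}\sum_{r=i}^{i+u-1}Q_r(M_j).
$$

Insert this into (9) and sum over the $N/2$ values of $i$. For fixed $u$, each $r$ occurs at most $2^{j+1}$ times. By Lemma 16(c) and (8),

$$
\frac{N\Delta}4\le\frac{16N}\theta\sum_{r=0}^{N-2}\sum_jQ_r(M_j)\le\frac{16N}\theta\cdot72\cdot\frac{2\alpha}{v(R)} .
$$

Hence $\alpha\ge2^{-19}\Delta^2a(R)v(R)/U$. Take the infimum over the starting time and measure, and apply (7). ∎

### A.5 Proof of Theorem 11

**Reduction to a walk.** Let $f$ hold on $B_n$, and put $g(p)=G(p,0)$. The Doob transform

$$
\tilde f_d^p=f_d^p\,g(p_d^-)/g(p)
$$

is a convex field on $B_n$. Its gradients are $\tilde G(p,q)=G(p,q)g(q)/g(p)\le4G(p,q)$.

Let $H=\lfloor\eta n/(1+\eta)\rfloor$. Since $V\ge1$, we may assume that $n$ is large enough for $H\ge2$. The dates $(n-x,\,n-t+x)$ with $0\le x\le t\le H$ lie in $B_n\cap\mathcal C_\eta$. On them, the walk of $\tilde f$ has the form considered in Section 5, with

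$$
U=16\max_{p\in B_n\cap\,\mathcal C_\eta}V(p).
$$

**Iteration.** Put $\ell_0=1$ and

$$
\Delta_m=\big\lceil(2^{22-m}U)^{1/3}+\log_2(72U)\big\rceil,\qquad\ell_{m+1}=2\cdot8^{\Delta_m}\ell_m .
$$

We claim that $a(\ell_m)\ge2^m$ whenever $\ell_m\le H$. This holds for $m=0$, and Theorem 10 gives the induction step

$$
a(\ell_{m+1})\ge2^{-21}\cdot2^{22-m}\cdot4^m=2^{m+1}.
$$

Since $a\le U$, it follows that $\ell_m>H$ for $m=\lfloor\log_2U\rfloor+1$. Thus

$$
\log_2H\le\sum_{0\le m\le\log_2U}(3\Delta_m+1)\le CU^{1/3}+C(1+\log_2U)^2\le CU^{1/3}.
$$

This is the required bound. ∎

### A.6 Proof of Theorem 12

**A product of planar walks.** For $d=1,\dots,D$ let $t_d(t)=\lfloor(t+d-1)/D\rfloor$. These numbers sum to $t$. When $t$ decreases by one, exactly one of them decreases by one.

Put $e_{D+1}=e_1$. Every date $p$ on layer $t$ has a unique representation

$$
p=\sum_{d=1}^D\big(Y^d_1e_d+Y^d_2e_{d+1}\big)
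$$

with $Y^d\in\mathbb Z^2$, $Y_1^d+Y_2^d=t_d(t)$ and $Y^D=(\lceil t_D/2\rceil,\lfloor t_D/2\rfloor)$. Indeed, $p_1,\dots,p_{D-1}$ determine $Y^1,\dots,Y^{D-1}$ in turn, and the equation for $p_D$ then follows from $|p|=t$.

At dates where all $Y^d$ lie in $\mathbb N^2$, we define the gates by letting the component whose layer decreases make one step:

- $Y^1$ uses the field of Theorem 8 with $\eta=1$ and $b=0$;
- $Y^2,\dots,Y^{D-1}$ use the planar urn field;
- $Y^D$ follows its prescribed path.

The walk never leaves this set of dates, and its components are independent. At all other dates we use the urn field.

Let $p\in\mathcal C_{1/(10D)}$ and $t=|p|$. Then $|p_d-t/D|\le t/(10D^2)$ for all $d$. So each coordinate of each $Y^d$ differs from $t/(2D)$ by at most $t/(10D)+CD$. For large $t$, all components therefore start in the planar cone $\mathcal C_1$. The finitely many other dates satisfy $V(p)\le|p|+1$.

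Let $c_d(s)$ be the probability that two independent copies of $Y^d$ agree on its layer $s$. Since the representation is unique,

$$
V(p)\le\sum_{t'=0}^tc_1\big(t_1(t')\big)\,c_2\big(t_2(t')\big). \tag{10}
$$

**The urn component.** Let $Y^2$ start at $(A,T-A)$, where $T=t_2(t)$ and $A/T\in[\frac13,\frac23]$. Write $\mathrm{bin}(m,x)$ for the probability of $x$ successes in $m$ trials with success probability $A/T$. On layer $s$, the first coordinate of $Y^2$ equals $x$ with probability

$$
\frac{\mathrm{bin}(s,x)\,\mathrm{bin}(T-s,A-x)}{\mathrm{bin}(T,A)}\le C\sqrt{\frac T{(s+1)(T-s+1)}},
$$

by Stirling's formula. Hence $c_2(t_2(t'))\le C_D\,(1+\min\{t',t-t'\})^{-1/2}$.

**Summation.** For each $k\ge0$, the values $t'$ with $2^k\le1+\min\{t',t-t'\}<2^{k+1}$ are covered by two intervals of at most $2^k$ layers. The function $t_1$ takes each value at most $D$ times. By Theorem 8 with $b=0$, the sum of $c_1(t_1(t'))$ over these intervals is at most $C_D(k+1)^5$. Now (10) gives

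$$
V(p)\le C_D\sum_{k\ge0}(k+1)^5\,2^{-k/2}<\infty. \qquad∎
$$

## Appendix B. Theory of the Quantile Process

Let $X$ be a walk as in Section 5, with law $\mu_s$ at time $s$. Divide $[0,1]$ into consecutive intervals $I_s(x)$ of lengths $\mu_s(x)$, ordered by $x$.

The *quantile process* $Z$ is the following Markov chain. The point $Z_0$ is uniform on $[0,1]$. Given $Z_s$, the point $Z_{s+1}$ is uniform on the interval $I_{s+1}(x)$ that contains $Z_s$. Every $Z_s$ is then uniform on $[0,1]$.

The interval $I_s(x)$ lies in $I_{s+1}(x)\cup I_{s+1}(x+1)$, and it is divided between these two in the ratio of the transition probabilities from $x$. So we may realise $X_s$ as the site with $Z_s\in I_s(X_s)$. Given $Z_s$, the site $X_{s+1}$ is determined, and the walk continues from there with its usual law.

Let $P_s$ be the orthogonal projection in $L^2[0,1]$ that averages over the intervals $I_s(x)$. For $t<s$,

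$$
\mathbb E[\varphi(Z_s)\mid Z_t]=(P_{t+1}\cdots P_s\varphi)(Z_t).
$$

### B.1 Displacement and Meetings

The first lemma is a form of the comparison between displacements and inversions of a permutation (Diaconis and Graham, 1977).

**Lemma 14.** *For $t<s$, the mean displacement $\mathbb E|Z_s-Z_t|$ is at most the probability that two independent copies of $X$ meet at some time in $[t,s]$.*

*Proof.* Let $(X',Z')$ be an independent copy. Since the marginals are uniform,

$$
Z_s-Z_t=\mathbb E\big[\mathbf 1\{Z'_s<Z_s\}-\mathbf 1\{Z'_t<Z_t\}\mid Z\big].
$$

The difference $X-X'$ changes by at most one in each step. If it does not vanish during $[t,s]$, it keeps its sign, and the two indicators agree. ∎

### B.2 Adding Squared Displacements

The next inequality resembles the Markov type inequality of Ball (1992), although our chain is neither reversible nor homogeneous in time. The proof first inserts extra averaging operators, in the spirit of the censoring inequality of Peres and Winkler (2013). It then uses an estimate of the kind known as a quantum union bound (Gao, 2015).

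**Lemma 15.** *For every bounded nondecreasing $\varphi$ and all times $t_0<\dots<t_m$,*

$$
\mathbb E\big(\varphi(Z_{t_m})-\varphi(Z_{t_0})\big)^2\le4\sum_{i=1}^m\mathbb E\big(\varphi(Z_{t_i})-\varphi(Z_{t_{i-1}})\big)^2 .
$$

*Proof.* Put $T_i=P_{t_{i-1}+1}\cdots P_{t_i}$ and $S_i=T_i^*T_i$. The left side equals $2\langle\varphi,\varphi-T_1\cdots T_m\varphi\rangle$.

For nondecreasing $f$ and $g$ with equal integrals, write $f\preceq g$ if $\int_0^zf\le\int_0^zg$ for all $z$. Integration by parts shows that this implies $\langle\varphi,f\rangle\ge\langle\varphi,g\rangle$.

Each $P_s$ preserves nondecreasing functions and replaces their convex primitive by a piecewise linear interpolant. Hence $f\preceq P_sf$, and $f\preceq g$ implies $P_sf\preceq P_sg$. Since $T_i^*$ is also a product of such projections, induction gives $T_1\cdots T_m\varphi\preceq S_1\cdots S_m\varphi$. So the left side is at most

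$$
2\langle\varphi,\varphi-S_1\cdots S_m\varphi\rangle .
$$

Let $F_i=I-S_{m+1-i}$. These operators are self-adjoint with $0\le F_i\le I$. Define $\psi_0=0$ and

$$
\psi_i=\psi_{i-1}+F_i(\varphi-\psi_{i-1}),
$$

so that $\psi_m=\varphi-S_1\cdots S_m\varphi$. Put $\delta_i=\langle\varphi,F_i\varphi\rangle$ and $\gamma_i=\langle\psi_{i-1},F_i\psi_{i-1}\rangle$. Using $F_i^2\le F_i$, we get

$$
\|\psi_i\|^2\le\|\psi_{i-1}\|^2+\langle\varphi+\psi_{i-1},F_i(\varphi-\psi_{i-1})\rangle=\|\psi_{i-1}\|^2+\delta_i-\gamma_i .
$$

Thus $\sum\gamma_i\le\sum\delta_i$, and therefore

$$
\langle\varphi,\psi_m\rangle=\sum_i\big(\delta_i-\langle\varphi,F_i\psi_{i-1}\rangle\big)\le\sum_i\Big(\delta_i+\frac{\delta_i+\gamma_i}2\Big)\le2\sum_i\delta_i .
$$

Finally, $\delta_{m+1-i}=\|\varphi\|^2-\|T_i\varphi\|^2$ is the mean conditional variance of $\varphi(Z_{t_i})$ given $Z_{t_{i-1}}$. It is therefore at most $\mathbb E(\varphi(Z_{t_i})-\varphi(Z_{t_{i-1}}))^2$. ∎

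### B.3 Separating the Scales

For $M>0$, let $\varphi_{y,M}$ be the continuous function that is $0$ up to $y$, is $1$ from $y+M$ on, and is linear in between. For $t<s$ define

$$
Q_{t,s}(M)=\int_0^{1-M}\min\Big\{\mathbb E\big(\varphi_{y,M}(Z_s)-\varphi_{y,M}(Z_t)\big)^2,\ M\Big\}\,dy,
$$

with $Q_{t,s}(M)=0$ for $M>1$.

**Lemma 16.** *For every $M>0$:*

(a) $M\,\mathbb P(|Z_s-Z_t|>2M)\le2Q_{t,s}(M)$;

(b) $Q_{t_0,t_m}(M)\le4\sum_{i=1}^mQ_{t_{i-1},t_i}(M)$ *for* $t_0<\dots<t_m$;

(c) $\sum_{j\in\mathbb Z}Q_{t,s}(2^jM)\le72\,\mathbb E|Z_s-Z_t|$.

*Proof.* (a) Consider the event $\{y-M\le Z_t\le y,\ Z_s\ge y+M\}$. Its probability is at most $M$, and on it $\varphi_{y,M}$ changes by one. So its probability is at most the integrand of $Q_{t,s}(M)$. If $Z_s-Z_t>2M$, the event occurs for all $y\in[Z_t,Z_t+M]\subseteq[0,1-M]$. Integrate over $y$, and treat negative displacements symmetrically.

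(b) This follows from Lemma 15 and the subadditivity of $u\mapsto\min\{u,M\}$.

(c) Write $\mathsf K(A,B)=\mathbb P(Z_t\in A,\ Z_s\in B)$. For intervals $A<A'$ and $B<B'$ we claim that

$$
\mathsf K(A,B')\,\mathsf K(A',B)\le\mathsf K(A,B)\,\mathsf K(A',B'). \tag{11}
$$

The kernel of each $P_s$ is constant on consecutive diagonal squares and zero elsewhere, so its $2\times2$ minors are nonnegative. By the Cauchy–Binet formula, this property is preserved when kernels are composed (Karlin, 1968). Integrating the minors of the joint density of $(Z_t,Z_s)$ gives (11).

Fix $y$ and $M$. Let $J=[y,y+M]$, and let $J_-$ and $J_+$ be the parts of $[0,1]$ to its left and right. Let

$$
o=M-\mathsf K(J,J),\qquad\chi=\mathsf K(J_-,J_+)+\mathsf K(J_+,J_-).
$$

Then $o$ is both the probability of leaving $J$ and the probability of entering it, while $\chi$ is the probability of jumping over it. By (11),

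$$
\chi\,(M-o)\le\mathsf K(J_-,J)\,\mathsf K(J,J_+)+\mathsf K(J_+,J)\,\mathsf K(J,J_-)\le o^2 .
$$

If $o\le M/2$, then $\chi\le2o^2/M$. Otherwise $M\le4o^2/M$. In both cases $\min\{\chi,M\}\le4o^2/M$.

Put $\xi=|Z_s-Z_t|$. The function $\varphi_{y,M}$ can change only if one of the two points lies in $J$ or the process jumps over $J$. So the integrand of $Q_{t,s}(M)$ is at most

$$
\mathbb E\Big[\min\{\xi^2/M^2,1\}\,\big(\mathbf 1_J(Z_t)+\mathbf 1_J(Z_s)\big)\Big]+\frac{4o^2}M .
$$

Let $\omega(y)$ be the probability that $y$ lies between $Z_t$ and $Z_s$. Then $\int_0^1\omega=\mathbb E\xi$ and $o\le\min\{M,\omega(y)\}+\min\{M,\omega(y+M)\}$. Integrating over $y$ gives

$$
Q_{t,s}(M)\le2\,\mathbb E\min\{M,\ \xi^2/M\}+16\int_0^1\min\{M,\ \omega(y)^2/M\}\,dy .
$$

For every $u\ge0$, summing two geometric series gives $\sum_{j\in\mathbb Z}\min\{2^jM,\ u^2/(2^jM)\}\le4u$. So the sum in (c) is at most $8\,\mathbb E\xi+64\,\mathbb E\xi$. ∎
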